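# On the Limits of Gradient Projection under Linear Ascending Constraints: An Exponential Lower Bound for All Descent Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang gave two methods for convex problems with linear ascending constraints. His dual method solves a separable problem in $n$ variables within $n$ iterations, while his gradient projection method has no such guarantee. We show that no descent step-size rule can give it a polynomial one. We construct a separable, strongly convex, piecewise quadratic instance of polynomial encoding length, together with a starting vertex. From this vertex, gradient projection needs at least $2^{(n-1)/4}$ iterations to remove more than one percent of the optimality gap. The step sizes may be chosen with full knowledge of the instance. We require only that the gap never exceed a prescribed multiple of its initial value. Over a box, in contrast, $n$ well-chosen descent steps reach the exact optimum of any such separable objective.

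## 1 Introduction

We study the problem

$$
\begin{aligned}
\textbf{(P)}\qquad \text{minimize}\quad & F(y)=\sum_{i=1}^n f_i(y_i)\\
\text{subject to}\quad & \sum_{i=1}^k y_i\le \sum_{i=1}^k\alpha_i, && k=1,\dots,n,\\
& 0\le y_i\le\beta_i, && i=1,\dots,n.
\end{aligned}
$$

Each $f_i$ is strictly convex and continuously differentiable, $0\le\alpha_i<\infty$, and $0\le\beta_i\le\infty$. We write $P$ for the feasible set, $y^*$ for the optimal solution, and $\Delta(y)=F(y)-F(y^*)$ for the optimality gap. Our contributions are the following.

1. We prove that gradient projection can need exponentially many iterations on (P). One instance and one starting vertex defeat every sequence of positive step sizes that keeps the gap within a prescribed factor of its initial value (Theorem 1). The dual method of Wang [1] solves the same instance exactly in at most $n$ iterations.
2. We show that such a bound needs both coupling constraints and a common step size for all coordinates. If the ascending constraints are redundant, some sequence of at most $n$ descent steps reaches $y^*$. If each coordinate has its own step size, some single step does (Proposition 2).

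### 1.1 The Gradient Projection Method

Given $y^0\in P$ and step sizes $\mu_k>0$, the method computes

$$
y^{k+1}=\Pi_P\big(y^k-\mu_k\nabla F(y^k)\big), \tag{1}
$$

where $\Pi_P$ is the Euclidean projection onto $P$.

Wang [1] computes $\Pi_P$ with his dual method and uses step size $1/\sqrt{i}$ in the $i$th iteration. He proposes (1) for nonseparable objectives. He also proposes it for separable ones, because it avoids inverting the derivatives $f_i'$. All three of his test problems are separable, and on the largest instances of two of them, (1) is faster than his dual method.

The drawback he points out is the loss of finite termination. One might hope to repair this, at least approximately, by choosing the step sizes better. The projection treats the constraints exactly, and without those constraints a separable objective can be minimized in $n$ steps. We therefore ask whether some line search makes (1) polynomial on (P).

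To cover many rules at once, we fix $\Gamma\ge1$ and call a sequence $y^0,\dots,y^T$ generated by (1) **$\Gamma$-stable** if

$$
\Delta(y^k)\le\Gamma\,\Delta(y^0),\qquad k=0,\dots,T .
$$

Every descent rule gives a $1$-stable sequence. Examples are constant steps of size at most $2/L$ when $\nabla F$ is $L$-Lipschitz, the Armijo rule along the projection arc [7], and exact minimization along that arc. Nonmonotone searches along the arc [8] are also $1$-stable. A larger $\Gamma$ permits large temporary increases of the objective.

### 1.2 Literature Review

Problem (P) can be solved efficiently by dual methods [1, 2], by scaling [3] and by decomposition [5]; see the survey [6]. The paper [5] also corrects the binary search in Wang's dual method. A projection onto $P$ takes $O(n\log n)$ operations [4, 5]. That result lowers the cost of an iteration of (1), whereas our subject is the number of iterations.

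Step sizes alone can speed up gradient methods considerably. This is classical for quadratics [9] and was shown for smooth strongly convex functions in [10]. Recent lower bounds [11, 12, 13] delimit this effect for predetermined schedules in unconstrained minimization. There the schedule is fixed first and the hard function is built against it. Here the instance is fixed first, and the step sizes may depend on all of it. Lower bounds valid for all first-order methods cannot give our result either, since the ellipsoid method needs only polynomially many gradients on our instance.

Exponential examples for particular algorithms go back to Klee and Minty [14], from whom we take the idea of making a smaller instance run twice. Later examples include the gravitational method [15] and Wolfe's method [16].

The closest results in spirit are those of Disser and Mosis [17] and of Bach, Disser, Huiberts and Mosis [18]. They use a nonlinear objective to forbid shortcuts, and so obtain exponential bounds for the active-set method under every pivot rule. We borrow that idea. Their problems are nonconvex, and their method changes the working set one element at a time. Our problem is separable and convex, and one step of (1) may change any number of active constraints. We are not aware of an earlier superpolynomial bound for this class that holds for all descent step sizes.

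### 1.3 Structure of the paper

Section 2 gives the instance and proves the lower bound, with the proof of one lemma deferred to Appendix A. Section 3 treats the two settings in which good step sizes do exist. Section 4 concludes.

## 2 A Lower Bound

Fix integers $m\ge1$ and $\Gamma\ge1$, and put

$$
n=4m+1,\qquad N=2^m,\qquad R=1000\,nN .
$$

The instance has $m$ *levels*, followed by one variable $z$. Level $j$ consists of four variables $a_j,b_j,c_j,u_j$. We call $c_j$ the *sensor* of the level and the other three variables *ordinary*. Let $S_j$ be the sum of all variables in levels $1,\dots,j$, with $S_0=0$. We write $(x)_+=\max\{x,0\}$.

**Parameters.** Let $A_0=0$, and for $j\ge1$ let

$$
\begin{gathered}
G_j=R^{8j},\qquad D_j=RG_j,\qquad V_j=R^3G_j,\qquad \theta_j=R^{3j},\\
B_j=D_j\theta_j/R^2,\qquad A_j=V_j\theta_j/R,\qquad U_j=\tfrac34A_j,\qquad \eta_j=R^{j-m-2}.
\end{gathered}
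$$

Also let

$$
\varepsilon=2R^{-2},\qquad C=2G_{m+1},\qquad Z=R^{19m+11},\qquad K=24\,\Gamma Z/\eta_1^2 .
$$

**Constraints.** All variables are nonnegative, and

$$
S_j\le A_j,\qquad a_j\le B_j,\qquad c_j\le\eta_j\qquad(j=1,\dots,m),\qquad z\le Z. \tag{2}
$$

To put this in the form (P), take $\alpha=A_j-A_{j-1}$ at the first variable of level $j$, $\alpha=Z$ at $z$, and $\alpha=0$ elsewhere. The ascending constraints not listed in (2) are implied by (2).

**Objective.** Assign to the variables of level $j$ the *rates*

$$
e(a_j)=-5D_j,\qquad e(b_j)=-V_j,\qquad e(c_j)=-G_j,\qquad e(u_j)=V_j+2D_j,
$$

and define

$$
F(y)=\frac{\|y\|^2}{2Z}-z-\sum_{x\ne z}\big(C+e(x)\big)x+\frac K2\sum_{j=1}^m\Big[(u_j-U_j+1)_+^2+(\eta_j/2-c_j)_+^2\Big]. \tag{3}
$$

The first sum ranges over the $4m$ level variables. We call the last term the *penalty*.

**Starting point.** The vertex $y^0$ has $c_j=\eta_j$ for all $j$, and all other variables equal to zero.

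Each $f_i$ is strongly convex, is continuously differentiable, and has at most two quadratic pieces. All finite data are rational numbers with $O(n^2+\log\Gamma)$ bits. Our main result is the following.

**Theorem 1.** *For the instance (2)–(3), every $\Gamma$-stable sequence $y^0,\dots,y^T$ generated by (1) from the vertex $y^0$ with $T<2^m=2^{(n-1)/4}$ satisfies*

$$
\Delta(y^T)\ge0.99\,\Delta(y^0).
$$

The following informal picture explains the construction. With short steps, level $j$ first fills up and then passes through three phases.

- While $a_j$ decreases, it releases resource, and the lower levels are filled and optimized.
- Once $a_j=0$, the variable $u_j$ absorbs more than $b_j$ releases, and the lower levels are emptied.
- Once the penalty stops $u_j$, the variable $b_j$ refills the lower levels, which must be optimized again.

The penalties prevent long steps from skipping these phases. The variable $z$ carries almost all of the gap, but it moves appreciably only under a very long step. The difficulty is that a step can also land inside a penalized region and so create a very large gradient for the next step. The proof allows for this.

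We now prove Theorem 1. Fix a $\Gamma$-stable sequence with $T<N$. Step $k$ leads from $y^k$ to $y^{k+1}$, and superscripts refer to iterates or steps. Put

$$
\sigma(l,r)=\sum_{k=l}^{r-1}\mu_k .
$$

We use the following relations for $1\le j\le m$:

$$
\sum_{i\le j}\eta_i\le2\eta_j\le\varepsilon,\qquad nN\varepsilon\le10^{-3},\qquad A_{j-1}+\eta_j\le B_j=A_j/R^3,\qquad G_{j+1}=R^5V_j .
$$

For $j\ge2$ we also have $B_j=RD_j\theta_{j-1}=V_j\theta_{j-1}/R$, and every variable below level $j$ has rate at most $G_j$.

**Consequences of stability.** We have $1\le C+e(x)\le2C$ and $2CA_m=4Z/R$. Hence $F(y^0)\le0$, and on $P$,

$$
F(y)\ge\frac{z^2}{2Z}-z-\frac{4Z}{R}+\text{penalty}\ \ge\ -Z+\text{penalty}. \tag{4}
$$

Raising $z$ from $0$ to $Z$ lowers $F$ by $Z/2$. Thus $Z/2\le\Delta(y^0)\le Z$, and every iterate satisfies $F\le\Gamma Z$.

If $u_j\ge U_j$ or $c_j=0$, the penalty is at least $3\Gamma Z$, and (4) gives $F\ge2\Gamma Z$. Therefore every iterate satisfies

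$$
u_j<U_j\quad\text{and}\quad c_j>0,\qquad j=1,\dots,m. \tag{5}
$$

This is our only use of stability.

**The form of one step.** At a given iterate, we say that:

- the sensor $c_j$ is *armed* if $c_j\ge\eta_j/2$;
- level $j$ is *full* if $S_j=A_j$;
- level $j$ is *exhausted* if it is full and $a_j=0$;
- level $j$ is *safe* if it is not exhausted and its sensor is armed.

Consider a step of size $\mu$ from $y$ to $y'$. As in [1], we use the KKT conditions of the projection. Let $\lambda_j\ge0$ be the multiplier of $S_j\le A_j$, and define the *prices*

$$
q_j=\sum_{i=j}^m\lambda_i-C\mu .
$$

Then $q_1\ge\dots\ge q_{m+1}=-2G_{m+1}\mu$. Moreover, $q_j=q_{j+1}$ unless level $j$ is full at $y'$.

Let $x$ be a variable of level $j$, with upper bound $\beta(x)\le\infty$. Its new value $x'$ is the projection of

$$
x+\mu\big(-\partial F/\partial x-C\big)-q_j
$$

onto $[0,\beta(x)]$. Outside the penalized region of $x$, the factor multiplying $\mu$ lies in $[e(x)-1,e(x)]$. The penalty raises this factor for a sensor and lowers it for $u_j$.

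Consequently, if $x$ is in a level at most $j$ and is not an unarmed sensor, then

$$
x'\le\big(x+e(x)\mu-q_j\big)_+ . \tag{6}
$$

If $x$ is in level $j$, then, except when $x=u_j$ and $u_j>U_j-1$,

$$
x'\ge\min\big\{\beta(x),\ x+(e(x)-1)\mu-q_j\big\}. \tag{7}
$$

Finally, if level $j$ is full at $y'$, then (5) and (6) give

$$
0<A_j-U_j-2B_j\le b_j'\le b_j-V_j\mu-q_j . \tag{8}
$$

**Runs.** For $1\le j\le m$, a *$j$-run* is an interval $[s,t]$ of steps, $0\le s\le t<T$, with the following properties.

- **(R1)** $S_j^s\le m-j+1$.
- **(R2)** $\mu_k<\theta_j$ for $s\le k<t$, while $\mu_t\ge\theta_j$ and $q_{j+1}^t\le1-G_{j+1}\mu_t$.
- **(R3)** Every level above $j$ is safe at $y^k$ for $s<k\le t$.

A $j$-run thus begins with the first $j$ levels nearly empty and ends with a long step. Theorem 1 follows from the next proposition.

**Proposition 1.** *Every $j$-run contains at least $2^j$ steps.*

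**Proof of Theorem 1.** Suppose that some step has size at least $\theta_m$, and let $t$ be the first such step. Then $[0,t]$ is an $m$-run. By Proposition 1 it has at least $N>T$ steps, which is impossible.

So all steps are shorter than $\theta_m$. A step raises $z$ by at most its size, and hence $z^T\le N\theta_m\le Z/R$. By (4),

$$
F(y^0)-F(y^T)\le\frac{5Z}{R}\le\frac{10}{R}\,\Delta(y^0)\le0.01\,\Delta(y^0).\qquad\square
$$

We need four lemmas to prove Proposition 1. Within a proof that concerns one level, we omit the subscript of that level from its variables and from $A,B,D,G,U,V,\eta,q$.

**Lemma 1.** *Consider a step of size $\mu$ from $y$ to $y'$. Let $w\le\varepsilon$ be the sum of $\eta_i$ over the sensors $c_i$ that are unarmed at $y$.*

*(a) If $1\le j\le m+1$ and no level $i\ge j$ is exhausted at $y'$, then $q_j\le w-2G_j\mu$.*

*(b) If level $j$ is full at $y'$, then $q_j\le w+3D_j\mu$.*

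**Proof.** Let level $r$ be full at $y'$. Omit the subscript $r$ and put $q^-=(-q)_+$. We bound the change of each variable in levels $1,\dots,r$.

By (8), $b'-b\le-V\mu-q$. By (6), $u'-u\le(V+2D)\mu+q^-$. Apart from $a,b,u$, there are at most $n-4$ variables in these levels. The unarmed sensors among them gain at most $w$ in total, and each of the others gains at most $G\mu+q^-$ by (6). Since $S_r'\ge S_r$ and $nG\le D$,

$$
0\le(a'-a)+3D\mu-q+(n-3)q^-+w. \tag{9}
$$

For (b), take $r=j$. We may assume $q>0$. Then $a'\le a$ by (6), and (9) gives the claim.

For (a), if no level $i\ge j$ is full at $y'$, then $q_j=q_{m+1}$ and the claim holds. Otherwise let $r\ge j$ be the lowest full level, so that $q_j=q_r$. By assumption $a'>0$, so (6) gives $a'-a\le-5D\mu-q$. Now (9) becomes

$$
2D\mu-w\le-2q+(n-3)q^- .
$$

If $q\ge0$, then $q\le w/2-D\mu$. If $q<0$, then $-q\ge(2D\mu-w)/(n-1)$. In both cases $q\le w-2G_r\mu\le w-2G_j\mu$. $\square$

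By (R3) and Lemma 1, every $j$-run $[s,t]$ satisfies

$$
q_{j+1}^k\le\varepsilon-2G_{j+1}\mu_k,\qquad q_j^k\le\varepsilon+3D_j\mu_k\qquad(s\le k<t). \tag{10}
$$

The next lemma shows that a run cannot end until $u_j$ has reached its penalized region.

**Lemma 2.** *In a $j$-run $[s,t]$ we have $u_j^t>U_j-1$. Moreover, every $r\in[s,t]$ with $u_j^r>U_j-1$ satisfies $\sigma(s,r)\ge\theta_j/(7R)$.*

**Proof.** We first check that $q^t\le0$. If level $j$ is not full at $y^{t+1}$, this follows from (R2). If it is full, (8) gives $q^t\le A-V\theta_j<0$. If we had $u^t\le U-1$, then (7) would give $u^{t+1}\ge V\theta_j=RA$, which is infeasible. This proves the first claim.

In every step, (6) and (7) give

$$
u'\le\big(u+(V+2D)\mu-q\big)_+,\qquad b'\ge\big(b-(V+1)\mu-q\big)_+ .
$$

Hence $(u'-b')_+\le(u-b)_+ +3V\mu$. At index $s$ we have $(u-b)_+\le m$. At index $r$ we have $u-b\ge2u-A>A/2-2$. Therefore

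$$
\sigma(s,r)\ge\frac{A/2-2-m}{3V}\ge\frac{A}{7V}=\frac{\theta_j}{7R}.\qquad\square
$$

Until that happens, $u_j$ and $b_j$ together absorb the available resource. Define

$$
E_j=A_j-u_j-b_j=(A_j-S_j)+a_j+c_j+S_{j-1}.
$$

**Lemma 3.** *Let $[s,t]$ be a $j$-run. If $s\le k<t$ and $u_j^k\le U_j-1$, then*

$$
E_j^{k+1}\le\big(E_j^k-D_j\mu_k/4\big)_+ +2\varepsilon .
$$

**Proof.** Write $\mu=\mu_k$. There are two cases.

- *Case 1: $q\le D\mu/2+\varepsilon$.* By (7), $u+b$ increases by at least $(2D-2)\mu-2q\ge(D-2)\mu-2\varepsilon$. The claim follows.

- *Case 2: $q>D\mu/2+\varepsilon$.* By (10), $q_j>q_{j+1}$, so level $j$ is full after the step. Let $X\le E_j$ be the sum of $a$ and all ordinary variables below level $j$. Each of them has rate at most $G\le D/4$. By (6), each either ends at zero or decreases by at least $D\mu/4$. Thus $X'\le(X-D\mu/4)_+$. Since the level is full, $E_j'\le X'+\varepsilon$, and the claim follows. $\square$

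The last lemma produces a run of the next lower level. It is proved in Appendix A.

**Lemma 4.** *Let $j\ge2$, let $[s,t]$ be a $j$-run, and let $r\in[s,t]$ satisfy*

$$
S_{j-1}^r\le m-j+1,\qquad b_j^r\le A_j-U_j+1. \tag{11}
$$

*Let $t_1$ be the first index in $[r,t]$ with $\mu_{t_1}\ge\theta_{j-1}$. Then $[s_1,t_1]$ is a $(j-1)$-run for some $s_1\in[r,t_1]$.*

**Proof of Proposition 1.** We use induction on $j$. Lemma 2 implies $t>s$ for every run $[s,t]$, which settles $j=1$. For $j\ge2$, it suffices to find two disjoint $(j-1)$-runs inside a given $j$-run $[s,t]$.

*The first run.* By (R1), condition (11) holds at $s$. Lemma 4 gives a $(j-1)$-run $[s_1,t_1]$, and the definition of $t_1$ gives

$$
\sigma(s,t_1)\le N\theta_{j-1}\le\theta_j/R^2. \tag{12}
$$

*Level $j$ becomes full.* By Lemma 2 applied to $[s_1,t_1]$, some step $h\in[s_1,t_1)$ has

$$
\mu_h\ge\frac{\theta_{j-1}}{7RN}\ge\frac{\theta_{j-1}}{R^2}.
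$$

It follows that $G_{j+1}\mu_h\ge RA$. If level $j$ were not full at $y^{h+1}$, we would have $q_j^h=q_{j+1}^h$. Then (7) and (10) would give

$$
b^{h+1}\ge(2G_{j+1}-V-1)\mu_h-\varepsilon>A,
$$

which is infeasible. So the level is full at $y^{h+1}$, and

$$
E_j^{h+1}\le B+\eta+A_{j-1}\le2B .
$$

*The lower levels are emptied.* Let $r$ be the first index in $[s,t]$ with $u^r>U-1$. By Lemma 2 it exists and satisfies $\sigma(s,r)\ge\theta_j/(7R)$. Comparing with (12), we get $r>t_1$ and

$$
\sigma(h+1,r)\ge\frac{\theta_j}{7R}-\frac{\theta_j}{R^2}\ge\frac{8\theta_j}{R^2}=\frac{8B}{D}.
$$

Applying Lemma 3 to the steps $h+1,\dots,r-1$ yields

$$
E_j^r\le\big(2B-D\,\sigma(h+1,r)/4\big)_+ +2N\varepsilon\le1 .
$$

*The second run.* We now have $S_{j-1}^r\le E_j^r\le1$ and $b^r\le A-u^r\le A-U+1$. Thus (11) holds at $r$, and Lemma 4 gives a $(j-1)$-run inside $[r,t]$. It is disjoint from the first because $r>t_1$. $\square$

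We close this section with three comments.

First, the instance meets the assumptions of the dual method in [1]. That method solves it in at most $n$ outer iterations, each with at most one equation in one unknown, and here these equations are piecewise linear. The two methods of [1] are therefore exponentially separated on this instance, however fast the projections are computed.

Second, Theorem 1 is unchanged when $F$ is multiplied by a positive constant. After normalizing $\nabla F$ to be $1$-Lipschitz, the schedule $1/\sqrt{i}$ is a descent rule and is covered. The theorem shows that replacing it by any other descent rule still leaves an exponential iteration count.

Third, for $\Gamma=1$ the ratio of the largest to the smallest curvature is $\kappa=1+KZ=2^{O(n^2)}$. The classical bound of $O(\kappa)$ iterations for halving the gap therefore cannot be improved to a polynomial in $n$ and $\log\kappa$ by any descent step sizes, even for separable objectives.

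## 3 Two Settings with Good Step Sizes

A large condition number alone does not explain Theorem 1, because the step sizes may be tailored to the instance. To make this precise, we consider problems over a box. We also consider the diagonally scaled iteration

$$
y'=\arg\min_{x\in P}\ \sum_{i=1}^n\Big(f_i'(y_i)(x_i-y_i)+\frac{(x_i-y_i)^2}{2\nu_i}\Big),\qquad \nu_i>0. \tag{13}
$$

The subproblem in (13) is again of the form (P), and (13) reduces to (1) when all $\nu_i$ are equal.

**Proposition 2.** *Consider any instance of (P) and any feasible starting point.*

*(a) If the ascending constraints are implied by the bounds, some sequence of at most $n$ steps of (1) reaches $y^*$ without ever increasing $F$.*

*(b) Without that assumption, some single step of (13) reaches $y^*$.*

**Proof.** (a) Here $y_i^*$ minimizes $f_i$ on $[0,\beta_i]$. A coordinate equal to $y_i^*$ stays there under every step. For any other coordinate, convexity gives $f_i'(y_i)(y_i-y_i^*)>0$. Take

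$$
\mu=\min_{i:\,y_i\ne y_i^*}\frac{y_i-y_i^*}{f_i'(y_i)} .
$$

Each such coordinate moves toward its optimal value without passing it, and at least one arrives. So $F$ does not increase, and $n$ steps suffice.

(b) If $y_i\ne y_i^*$, take

$$
\nu_i=\frac{y_i^*-y_i}{f_i'(y_i^*)-f_i'(y_i)},
$$

which is positive by strict convexity. Otherwise take $\nu_i=1$. The objective of (13) then has gradient $\nabla F(y^*)$ at $x=y^*$. Hence $y^*$ satisfies its optimality conditions and is its unique minimizer. $\square$

Both choices use $y^*$, so they are existence statements rather than algorithms. The step sizes in Theorem 1 are allowed the same knowledge.

## 4 Conclusions

We have shown that gradient projection can need $2^{(n-1)/4}$ iterations on a separable, strongly convex problem with linear ascending constraints and upper bounds, for every stable choice of step sizes. The iteration bound of Wang's dual method therefore has no polynomial counterpart for (1) under any descent line search along the projection arc.

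The theorem concerns iteration (1) from a specified vertex. It does not cover momentum, minimization over faces, or searches along the segment between an iterate and its projected successor. Also, the instance depends on $\Gamma$. We leave open whether one instance of (P) can defeat all positive step sizes with no stability requirement.

## Appendix A. Proof of Lemma 4

We omit the subscript $j$ as before. The index $t_1$ exists because $\mu_t\ge\theta_j$, and it satisfies $\sigma(r,t_1)\le N\theta_{j-1}$. We discard two initial segments of $[r,t_1]$, after which level $j$ is safe, and show that the lower levels gain almost nothing during them. We then check the last step.

**Step 1: the last exhausted iterate.** Let $r_1$ be the last index in $(r,t_1]$ at which level $j$ is exhausted, or $r_1=r$ if there is none. We claim that

$$
S_{j-1}^{r_1}\le S_{j-1}^r+\tfrac12,\qquad b^{r_1}\le b^r. \tag{14}
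$$

We may assume $r_1>r$. By (7) and (10), a step $k\in[r,r_1)$ lowers $a$ by at most $9D\mu_k+\varepsilon$. These amounts sum to at most

$$
9ND\theta_{j-1}+N\varepsilon<B .
$$

Since $a^{r_1}=0$, we have $a<B$ throughout $[r,r_1]$. Thus (7) gives $a^{k+1}\ge a^k-6D\mu_k-q^k$ for these steps. Summing,

$$
-\sum_{k=l}^{r_1-1}q^k\le6D\,\sigma(l,r_1)\qquad\text{for all }l\in[r,r_1]. \tag{15}
$$

Let $x$ be an ordinary variable in a level at most $j$, with $x^{r_1}>0$. Let $l$ be the last index in $[r,r_1)$ at which $x$ vanishes, or $l=r$ if there is none. Since $x$ is positive on $(l,r_1]$, inequalities (6) and (15) give

$$
x^{r_1}\le x^l+\big(e(x)+6D\big)\sigma(l,r_1). \tag{16}
$$

Put $\tau=\sigma(r,r_1)$. Below level $j$ all rates are at most $D$, and the sensors total at most $\varepsilon$. So (16) yields

$$
S_{j-1}^{r_1}\le S_{j-1}^r+7nD\tau+\varepsilon. \tag{17}
$$

By (8), $b^{r_1}>0$. Since $e(b)+6D<0$, inequality (16) for $x=b$ rules out $b^l=0$. Hence $l=r$ for this variable, and

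$$
b^{r_1}\le b^r-(V-6D)\tau. \tag{18}
$$

At index $r_1$ we have $A=u+b+c+S_{j-1}$. Substituting (5), (11), (17) and (18) gives

$$
(V-6D-7nD)\,\tau\le m+2\le n .
$$

Thus $\tau\le2n/V$, and

$$
7nD\tau+\varepsilon\le14n^2/R^2+\varepsilon\le\tfrac12 .
$$

Together with (17) and (18), this proves (14).

**Step 2: the last unarmed iterate.** By (R3) and the choice of $r_1$, no level $i\ge j$ is exhausted at any index in $(r_1,t_1]$. Lemma 1(a) gives

$$
q^k\le w_k-2G\mu_k\qquad(r_1\le k<t_1), \tag{19}
$$

where $w_k\le\varepsilon$ is the quantity $w$ for step $k$.

Let $s_1$ be the last index in $(r_1,t_1]$ at which $c$ is unarmed, or $s_1=r_1$ if there is none. We claim that

$$
S_{j-1}^{s_1}\le m-j+2,\qquad b^{s_1}\le A-U+2. \tag{20}
$$

If $s_1=r_1$, this follows from (11) and (14). Assume $s_1>r_1$.

We first show that $c<\eta$ throughout $(r_1,s_1]$. Suppose instead that $c^l=\eta$ for some $l$ in this interval. By (R3), all sensors above level $j$ are armed on $[l,s_1]$. As long as $c$ is armed too, we have $w_k\le2\eta_{j-1}$. By (7) and (19), the step then lowers $c$ by at most $2\eta_{j-1}$. Since $2N\eta_{j-1}<\eta/2$, induction shows that $c$ remains armed through index $s_1$. This contradicts the choice of $s_1$.

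For each $k\in[r_1,s_1)$, inequality (7) now gives

$$
\eta>c^{k+1}\ge-(G+1)\mu_k-q^k .
$$

Combining this with (19), we get $(G-1)\mu_k\le2\varepsilon$. Hence $(G+1)\mu_k\le3\varepsilon$ and $-q^k\le4\varepsilon$.

By (6), such a step raises $b$, and each ordinary variable below level $j$, by at most $7\varepsilon$. The same bound holds for the sensors because of their upper bounds. Since $7nN\varepsilon\le1/2$, claim (20) follows from (11) and (14).

**Step 3: the last step.** We claim that

$$
q^{t_1}\le1-G\mu_{t_1}. \tag{21}
$$

Suppose first that $c$ is armed at $y^{t_1}$. Then (5) and (6) give

$$
0<c^{t_1+1}\le\eta-G\mu_{t_1}-q^{t_1},
$$

which implies (21).

Otherwise $s_1=t_1$, so $b^{t_1}\le A-U+2$ by (20). There are two cases.

- If level $j$ is not full at $y^{t_1+1}$, then $q_j^{t_1}=q_{j+1}^{t_1}$. Inequality (21) follows from (10) when $t_1<t$, and from (R2) when $t_1=t$.
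- If level $j$ is full at $y^{t_1+1}$, then (8) and $V\mu_{t_1}\ge V\theta_{j-1}=RB$ give
$$
q^{t_1}\le2B+2-V\mu_{t_1}\le-V\mu_{t_1}/2\le-G\mu_{t_1}.
$$

It remains to check the three properties of a $(j-1)$-run for $[s_1,t_1]$. Property (R1) is the first inequality of (20). Property (R2) follows from the definition of $t_1$ and from (21). For (R3), level $j$ is safe on $(s_1,t_1]$ by the choice of $r_1$ and $s_1$, and the higher levels are safe there because $(s_1,t_1]\subseteq(s,t]$. $\square$
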